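# SAMPLED-DATA EMULATION OF GENERAL BOUNDARY FEEDBACK LAWS FOR 1-D PARABOLIC PDES IN THE SUP NORM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Zero-Order-Hold (ZOH) implementations of feedback laws for systems of 1-D semilinear parabolic PDEs, without prescribing a design method. The nonlinearities and the feedback are globally Lipschitz with respect to the sup norm, and the feedback is uniformly continuous in time. Under Dirichlet actuation, the feedback must also have gain less than one near the actuated end. We show that the continuous-time loop is exponentially stable if and only if its sufficiently fast sampled-data implementations are uniformly exponentially stable in the sup norm. Irregular schedules, small delays and sampling in space are allowed. A regional version holds for maps that are Lipschitz on bounded sets. For a scalar linear PDE, we characterize all linear laws, continuous in the sup norm, that can be emulated. In particular, backstepping laws with a trace term can be emulated under Neumann and Robin actuation.

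## 1. Introduction

In emulation design, a feedback law is constructed in continuous time and then applied through a sampler and a hold. For globally Lipschitz finite-dimensional systems, fast sampling preserves exponential stability regardless of how the law was obtained (see the survey [5]). The same is true for delay systems [14]. For linear systems with an analytic semigroup and an unbounded control operator, Logemann, Rebarber and Townley [10] proved such a result for periodic sampling and a compact feedback operator on the Hilbert state space. Perturbation results and Lyapunov conditions for infinite-dimensional sampled-data systems are given in [17] and [1].

The closest work to ours is that of Karafyllis and Krstic [6]. They proved $L^2$ exponential stability under irregular sampling for two designs for linear 1-D parabolic PDEs: the reduced model design, and backstepping with Dirichlet actuation. They left open estimates in the sup norm, backstepping with Neumann or Robin actuation (where the law contains the trace $x(t,1)$), and simultaneous sampling in space and time.

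The later results known to us concern particular controllers. Event-triggered backstepping is studied in [2]. The observer-based design in [15] restricts the Robin coefficient in order to remove the trace term, and that paper names Neumann actuation and anti-collocated sensing as obstacles. A finite-dimensional controller with a dynamic extension achieves $H^1$ stability in [7]. The feedback in [9] is tailored to a fixed period. Sampling in space is treated in [3] for distributed actuation.

Here we prove an emulation theorem that does not depend on the design, and which settles the three questions above. The results are:

- for globally Lipschitz, possibly coupled and time-varying systems, equivalence of continuous-time stability and uniform sampled-data stability in the sup norm, under a boundary gain condition that is void without Dirichlet actuation (Theorem 3.1);
- a regional version for maps that are Lipschitz on bounded sets (Theorem 3.2);
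- a necessary and sufficient condition for scalar linear PDEs with feedback given by a measure, which contains the stability statements of both main theorems of [6] (Theorem 3.3).

We compare the two loops on a finite horizon and then iterate, a classical scheme in sampled-data theory (see [12]). The difficulty is the comparison itself. Under Dirichlet actuation, a jump of the input reaches the sup norm of the state at once and at full size. We separate this boundary layer from the rest of the response and obtain a contraction in a norm whose weight vanishes at the initial time. Such weights are a standard tool for parabolic equations [4].

Section 2 defines the solutions. The main results are stated and discussed in Section 3 and proved in Section 4. Section 5 treats an output feedback example, and Section 6 concludes. The linear estimates are proved in the Appendix.

**Notation.**

* $\Re_+=[0,+\infty)$. For vectors, $|\cdot|$ is the maximum norm.
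* $X=C^0([0,1];\Re^n)$. The sup norm is $\|\cdot\|$ and the $L^2$ norm is $\|\cdot\|_2$.
* $x[t]$ is the profile $z\mapsto x(t,z)$, and $u(t^-)$ is a left limit.
* $C$ denotes constants that may depend on the system and on the length $N$ of the time horizon. They never depend on the initial time, the initial state or the sampling schedule.

## 2. Solutions in the Space of Continuous Functions

For $j=1,\dots,n$ let
$$\mathcal A_jh=-\frac1{r_j}(p_jh')'+\frac{q_j}{r_j}h,$$
where $p_j\in C^1([0,1])$ and $r_j\in C^0([0,1])$ are positive and $q_j\in C^0([0,1])$. We consider the system
$$\frac{\partial x_j}{\partial t}+\mathcal A_jx_j=f_j(t,x[t],u(t)),\tag{2.1}$$
$$b_{1j}x_j(t,0)+b_{2j}\frac{\partial x_j}{\partial z}(t,0)=0,\qquad a_{1j}x_j(t,1)+a_{2j}\frac{\partial x_j}{\partial z}(t,1)=u_j(t),\tag{2.2}$$
where $(a_{1j},a_{2j})\ne0$, $(b_{1j},b_{2j})\ne0$ and $u(t)\in\Re^m$, $m\ge n$. Inputs with index $j>n$ act only through $f$. The set of Dirichlet-actuated components is $J=\{j:a_{2j}=0\}$, and we normalize $a_{1j}=1$ for $j\in J$.

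Let $A_j$ be $\mathcal A_j$ on the $H^2$ functions that satisfy the homogeneous boundary conditions. It is self-adjoint in $L^2$ with weight $r_j$, with eigenvalues $\lambda_{jk}\to+\infty$ and an orthonormal basis of eigenfunctions $\phi_{jk}$. Put $A=\operatorname{diag}(A_j)$ and $S(t)=\operatorname{diag}(S_j(t))=e^{-At}$.

Let $V_j$ consist of the $H^1$ functions that vanish at the Dirichlet ends of $A_j$. Let $V^*$, with norm $\|\cdot\|_*$, be the dual of $V_1\times\dots\times V_n$, with the weighted $L^2$ space as pivot. The map $f$ takes values in $V^*$. It may therefore contain non-local reaction terms, convection in divergence form, point sources and nonlinear Robin terms.

Given a feedback law $K:\Re_+\times X\to\Re^m$, we use two assumptions.

**(A):** *The map $f:\Re_+\times X\times\Re^m\to V^*$ is continuous, $f(t,0,0)=0$ and $K(t,0)=0$. There are a constant $L$ and a non-decreasing function $\zeta$ with $\zeta(0^+)=0$ such that, for all arguments,*
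$$\|f(t,x,u)-f(t,\tilde x,\tilde u)\|_*\le L(\|x-\tilde x\|+|u-\tilde u|),$$
$$|K(t,x)-K(t,\tilde x)|\le L\|x-\tilde x\|,\qquad |K(t,x)-K(s,x)|\le\zeta(|t-s|)\|x\|.$$

**(B):** *There are $\ell\in[0,1)$ and $\delta\in(0,1)$ such that $|K(t,x)-K(t,\tilde x)|\le\ell\|x-\tilde x\|$ whenever $x_j=\tilde x_j$ on $[0,1]$ for $j\notin J$ and $x_j=\tilde x_j$ on $[0,1-\delta]$ for $j\in J$.*

Assumption (B) is void if $J=\emptyset$. It also holds if $K$ is Lipschitz with respect to the $L^2$ norm and finitely many point values in $[0,1)$.

The impulse response of the $j$-th boundary input is
$$\Gamma_j[t]=\sum_k g_{jk}e^{-\lambda_{jk}t}\phi_{jk},\qquad g_{jk}=p_j(1)\frac{a_{2j}\phi_{jk}(1)-a_{1j}\phi_{jk}'(1)}{a_{1j}^2+a_{2j}^2}.$$

**Theorem 2.1:** *For every $N>0$, the following hold for $t\in(0,N]$.*

*(a) For $x\in X$, $h\in L^2$ and $g\in V^*$,*
$$\|S(t)x\|\le C\|x\|,\qquad \|S(t)h\|_{H^1}\le Ct^{-1/2}\|h\|_2,$$
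$$\|S(t)h\|+t\|AS(t)h\|\le Ct^{-1/4}\|h\|_2,\qquad \|S(t)g\|+t\|AS(t)g\|\le Ct^{-3/4}\|g\|_*.$$

*(b) If $h\in H^1(0,1)$, with $h(0)=0$ in the case $b_{2j}=0$, then $S_j(t)h\to h$ as $t\to0$, uniformly on compact subsets of $[0,1)$.*

*(c) $\Gamma_j$ does not change sign, $\|\Gamma_j[t]\|_2\le Ct^{-3/4}$ and $\|\Gamma_j[t]\|\le C/t$.*

*(d) The step response $\Psi_j(t,z)=\int_0^t\Gamma_j(s,z)ds$, $z<1$, extends to a profile $\Psi_j[t]\in H^1(0,1)$ with $\|\Psi_j[t]\|\le C$. If $j\notin J$, then $\|\Psi_j[t]\|\to0$ as $t\to0$. If $j\in J$, then $\Psi_j(t,1)=1$, $\limsup_{t\to0}\|\Psi_j[t]\|\le1$, and $\Psi_j[t]\to0$ uniformly on compact subsets of $[0,1)$.*

An *input* on $[t_0,+\infty)$ is a function that has left limits at all $t>t_0$ and that, on bounded intervals, is bounded and has finitely many discontinuities. For $z<1$ put
$$(\Gamma*u)_j(t,z)=\int_{t_0}^t\Gamma_j(t-s,z)u_j(s)ds.$$
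A *solution* of (2.1), (2.2) with $x[t_0]=x_0$ is an $X$-valued function, measurable and bounded on bounded intervals, such that
$$x[t]=S(t-t_0)x_0+(\Gamma*u)[t]+\int_{t_0}^tS(t-s)f(s,x[s],u(s))ds.\tag{2.3}$$

**Corollary 2.2:** *Under (A), every $x_0\in X$ and every input determine a unique solution. It is continuous in $X$ at every $t>t_0$ where $u$ is continuous, and $x_j(t,1)=u_j(t^-)$ for $j\in J$, $t>t_0$. If $u=0$, then $\|x[t]\|\le C\|x_0\|$ on $[t_0,t_0+N]$.*

For $f=0$, formula (2.3) says that the Fourier coefficients obey $\dot x_{jk}=-\lambda_{jk}x_{jk}+g_{jk}u_j$. Hence our solutions agree with those of [6]. The summability assumption (H) of [6] is not needed.

## 3. Stability of the Emulated Feedback

### 3.I. Nonlinear Systems

The *nominal loop* is (2.1), (2.2) with $u(t)=K(t,x[t])$, where $u$ is continuous for $t>t_0$. It is well posed by Lemma 4.2 below.

An *implementation of diameter $T$* is a law of the form
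$$u_j(t)=K_j\big(s_{ji},I_{ji}x[s_{ji}]\big)+v_{ji},\qquad t\in[\tau_{ji},\tau_{j,i+1}),\tag{3.1}$$
with the following data for each channel $j=1,\dots,m$:

- update times $t_0=\tau_{j0}<\tau_{j1}<\dots$ that tend to infinity;
- measurement times $s_{ji}\in[t_0,\tau_{ji}]$ with $\tau_{j,i+1}-s_{ji}\le T$;
- operators $I_{ji}$, each being the identity or piecewise linear interpolation on a partition of $[0,1]$ with step at most $T$;
- errors $v_{ji}\in\Re$, for which we put $E=\sup_{j,i}|v_{ji}|$.

Its solution is obtained from Corollary 2.2, one update at a time. The implementation is *ideal* if it reduces to
$$u(t)=K(\tau_i,x[\tau_i]),\qquad t\in[\tau_i,\tau_{i+1}),\qquad \tau_{i+1}-\tau_i\le T.\tag{3.2}$$

**Theorem 3.1:** *Suppose that (A) and (B) hold, and let $\sigma\ge0$. The following statements are equivalent. Each estimate is required for all $t\ge t_0\ge0$ and $x_0\in X$.*

*(i) There exist $M>0$ and $c>\sigma$ such that the nominal loop satisfies $\|x[t]\|_2\le Me^{-c(t-t_0)}\|x_0\|$.*

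*(ii) There exist $G,\gamma,T>0$ and $c'>\sigma$ such that every implementation of diameter $T$ satisfies*
$$\|x[t]\|\le Ge^{-c'(t-t_0)}\|x_0\|+\gamma E.\tag{3.3}$$

*(iii) There exist $G,T>0$ and $c'>\sigma$ such that (3.3), with $E=0$, holds for all ideal periodic implementations with period at most $T$.*

*Moreover, if (i) holds, then every $c'\in(\sigma,c)$ can be used in (ii).*

**Theorem 3.2:** *Suppose that (A) and (B) hold on each set $\{\|x\|\le R,\ |u|\le R\}$, where $L,\zeta,\delta$ may depend on $R$ but $\ell$ does not. Let $\Omega\subset X$ be a bounded neighborhood of zero, and let $M\ge1$, $c>0$. Suppose that for all $t_0\ge0$ and $x_0\in\Omega$ the nominal loop has a solution with*
$$\|x[t]\|\le Me^{-c(t-t_0)}\|x_0\|,\qquad t\ge t_0.\tag{3.4}$$
*Then for every $c'\in(0,c)$ there exist $G,T>0$ such that, for all $t_0\ge0$ and $x_0\in\Omega$, every implementation of diameter $T$ with $E=0$ has a global solution that satisfies $\|x[t]\|\le Ge^{-c'(t-t_0)}\|x_0\|$.*

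### 3.II. Linear Systems

Let $n=m=1$ and $f=0$, and drop the index $j$. Every continuous linear functional on $X$ has the form
$$K(x)=\int_{[0,1]}x\,d\mu,\tag{3.5}$$
where $\mu$ is a finite signed measure. Put $d=\mu(\{1\})$ under Dirichlet actuation and $d=0$ otherwise. We call $s\in\mathbb C$ a *closed-loop eigenvalue* if some non-zero complex $\varphi\in H^2(0,1)$ satisfies
$$s\varphi+\mathcal A\varphi=0,\qquad b_1\varphi(0)+b_2\varphi'(0)=0,\qquad a_1\varphi(1)+a_2\varphi'(1)=K(\varphi).\tag{3.6}$$

**Theorem 3.3:** *Let $K$ be given by (3.5), let $t_0=0$ and $\sigma\ge0$. The following are equivalent.*

*(i) There exist $G,T>0$ and $c>\sigma$ such that every ideal implementation of diameter $T$ satisfies $\|x[t]\|\le Ge^{-ct}\|x_0\|$ for all $t\ge0$ and $x_0\in X$.*

*(ii) $|d|<1$, and no closed-loop eigenvalue has $\operatorname{Re}s\ge-\sigma$.*

*In this case statement (ii) of Theorem 3.1 holds as well. If, in addition, $\mu$ has an $L^2$ density, then $G,T$ can be chosen so that the ideal implementations satisfy*
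$$\|x[t]\|_2+\min(1,t^{1/4})\|x[t]\|\le Ge^{-ct}\|x_0\|_2\qquad\text{for all }x_0\in L^2,\ t>0.\tag{3.7}$$

### 3.III. Discussion of the Results

Both designs in [6] have an $L^2$ density, and their closed-loop eigenvalues lie in the open left half-plane. Thus (3.7) recovers Theorems 3.1 and 3.2 of [6]. It adds the sup norm and every decay rate below the nominal one.

Backstepping with Neumann or Robin actuation corresponds to $\mu=k_0\delta_1+\kappa(z)dz$, where $\delta_1$ is the unit mass at $z=1$. Here $d=0$, so the size of $k_0$ is not restricted. For $k_0\neq0$, an estimate like (3.7) is impossible: a profile with $x_0(1)=1$ and arbitrarily small $L^2$ norm produces an input close to $k_0$ on the whole first sampling interval. The choice of norm is therefore essential.

The bound $\ell<1$ in (B) is sharp. For the heat equation with Dirichlet conditions and $K(x)=-x(1)$, assumption (B) holds with $\ell=1$. The continuous-time loop is the stable equation with $x(t,1)=0$, but the sampled inputs alternate between $-x_0(1)$ and $x_0(1)$ forever. A similar threshold for the high-frequency loop gain is known for robustness to small delays [11].

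Finally, our conditions decide whether emulation works. We make no claim that the values of $T$ produced by the proofs are close to the largest possible ones.

## 4. Proofs of Main Results

Assumptions (A) and (B) are in force in Lemmas 4.1–4.4. For $D\in X$ and $a\in(0,1)$, let $|D|_a$ be the maximum of $|D_j(z)|$ over all pairs $(j,z)$ except those with $j\in J$, $z>1-a$. Define
$$P(D)=\ell\|D\|+L|D|_{\delta/4},\qquad \theta=(1+\ell)/2.$$
If $I$ is the identity or an interpolation with step at most $\delta/4$, then
$$|K(t,Ix)-K(t,I\tilde x)|\le P(x-\tilde x).\tag{4.1}$$
Indeed, take a continuous cutoff with values in $[0,1]$ that is zero on $[0,1-\delta]$ and one on $[1-\delta/2,1]$. It splits any $D$ into a part to which (B) applies and a part with norm at most $|D|_{\delta/2}$. It remains to note that $\|ID\|\le\|D\|$ and $|ID|_{\delta/2}\le|D|_{\delta/4}$.

For a function $e$ on $(t_0,t_0+N]$ put
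$$[e]_b=\sup_{0<t\le N}t^be^{-\Lambda t}|e(t_0+t)|,$$
using the sup norm when $e$ is $X$-valued.

**Lemma 4.1:** *For every $N>0$ there exist $\Lambda>0$ and $\beta\in(0,1/4]$, with $2^\beta\theta<1$, such that the following holds for $b\in\{0,\beta\}$. Every input $e$ satisfies*
$$[\Gamma*e]_b\le2[e]_b,\qquad [P(\Gamma*e)]_b\le\theta[e]_b.\tag{4.2}$$
*Any two solutions with the same initial state satisfy*
$$[x-\tilde x]_b\le2[u-\tilde u]_b,\qquad[P(x-\tilde x)]_b\le\theta[u-\tilde u]_b.\tag{4.3}$$

**Proof:** Let $k\ge0$ be a kernel with $k(s)\le C/s$ and $\int_0^Nk\le C$. In the norm $[\cdot]_b$, convolution with $k$ has gain at most the supremum over $t$ of the left side of
$$\int_0^tk(s)e^{-\Lambda s}(1-s/t)^{-b}ds\le\eta^{-b}\Big(\int_0^hk(s)ds+Ce^{-\Lambda h}\Big)+4C\eta^{1/2}.\tag{4.4}$$
This inequality holds for $\eta\in(0,1/2]$, $b\in[0,1/2]$ and $h\in(0,N]$, as one sees by splitting the integral at $s=(1-\eta)t$.

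Fix $\varepsilon>0$. Choose $\eta$ small, then $\beta$ small, then $h$ small, and finally $\Lambda$ large. Apply (4.4) to $k=|\Gamma_j(\cdot,z)|$, $z<1$, for which $\int_0^hk=|\Psi_j(h,z)|$. Theorem 2.1(c),(d) gives
$$[\Gamma*e]_b\le(1+\varepsilon)[e]_b,\qquad\big[\,|\Gamma*e|_{\delta/4}\big]_b\le\varepsilon[e]_b.$$
The same choices make the gain of the kernel $Cs^{-3/4}$ in Theorem 2.1(a) at most $\varepsilon$.

Put $e=u-\tilde u$ and $D=x-\tilde x$. By (2.3), $D=\Gamma*e+F$ with $[F]_b\le\varepsilon L([D]_b+[e]_b)$. Therefore
$$[D]_b\le\frac{1+\varepsilon+\varepsilon L}{1-\varepsilon L}[e]_b,\qquad [P(D)]_b\le\big(\ell(1+\varepsilon)+L\varepsilon\big)[e]_b+(\ell+L)[F]_b.$$
Since $\ell<\theta$, a small $\varepsilon$ yields (4.2) and (4.3). ◁

The next lemma shows that nominal solutions forget the roughness of their initial state.

**Lemma 4.2:** *The nominal loop has a unique solution for every $t_0\ge0$ and $x_0\in X$, and $\|x[t]\|+|u(t)|\le C\|x_0\|$ on $[t_0,t_0+N]$. For each $a\in(0,N)$, the functions $(t,z)\mapsto x(t_0+t,z)/\|x_0\|$, where $t_0\ge0$ and $x_0\ne0$, are uniformly equicontinuous on $[a,N]\times[0,1]$.*

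**Proof:** Measure time from $t_0$. Let $x^u$ be the solution with input $u$. By Corollary 2.2, the map $u\mapsto K(\cdot,x^u[\cdot])$ acts on the bounded continuous functions on $(0,N]$. By (4.1) and (4.3), it is a contraction for $[\cdot]_0$. The image of $u=0$ is bounded by $C\|x_0\|$. This proves existence, uniqueness and the bound.

Write $x=\xi+\Gamma*u$, where $\xi$ is the sum of the other two terms in (2.3). For $0<h\le1$ and $2h\le t\le N$, Theorem 2.1(a) gives
$$\|\xi[t]-\xi[t-h]\|\le C\big(\min(1,ht^{-5/4})+h^{1/4}\big)\|x_0\|\le Ch^{4\beta/5}t^{-\beta}\|x_0\|.$$
Extend $u$ by zero to $t\le0$ and put $e_h(t)=u(t)-u(t-h)$. For $t\ge2h$,
$$x[t]-x[t-h]=\xi[t]-\xi[t-h]+(\Gamma*e_h)[t].\tag{4.5}$$
By (A) and (4.1), for these $t$,
$$|e_h(t)|\le C\big(\zeta(h)+h^{4\beta/5}t^{-\beta}\big)\|x_0\|+P\big((\Gamma*e_h)[t]\big).$$
For $t\le2h$ we have $t^\beta|e_h(t)|\le Ch^\beta\|x_0\|$. Using (4.2), we obtain
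$$[e_h]_\beta\le\frac{C}{1-\theta}\big(\zeta(h)+h^{4\beta/5}\big)\|x_0\|.$$
Together with (4.2) and (4.5), this gives equicontinuity in time of both $u/\|x_0\|$ and $x/\|x_0\|$, away from $t=0$.

For equicontinuity in space, let $t\ge a$ and $h<a/2$, and restart (2.3) at $t-h$:
$$x[t]=S(h)x[t-h]+\Psi[h]u(t)+\int_0^h\Gamma[s]\big(u(t-s)-u(t)\big)ds+\int_{t-h}^tS(t-s)f\,ds.$$
Here $\Psi$ and $\Gamma$ act componentwise. As $h\to0$, the last two terms are $o(1)\|x_0\|$ in the sup norm, uniformly. For fixed $h$, the first two terms are bounded in $H^1$ by a constant times $\|x_0\|$, and bounded sets of $H^1$ are equicontinuous. ◁

**Lemma 4.3:** *Let $N>0$. Consider a solution $x$ of an implementation of diameter $T\le\delta/4$ and a time $t_1\ge t_0$. Let $\bar x$ be the nominal solution with $\bar x[t_1]=x[t_1]$, and put*
$$H=\sup\{\|x[s]\|:\max(t_0,t_1-T)\le s\le t_1\}.$$
*Then*
$$\|x[t]\|\le C(H+E)\qquad\text{on }[t_1,t_1+N].\tag{4.6}$$
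*Moreover, for all $a\in(0,N)$ and $\varepsilon>0$ there exist $T_0,C_a>0$, independent of the solution and of $t_1$, such that $T\le T_0$ implies*
$$\|x[t]-\bar x[t]\|\le\varepsilon H+C_aE\qquad\text{on }[t_1+a,t_1+N].\tag{4.7}$$

**Proof:** Measure time from $t_1$, and let $e=u-\bar u$. Fix $t\in(0,N]$ and a channel $j$. Let $s\in[t-T,t]$ and $I$ be the measurement time and the operator in use at time $t$. If $s\le0$, then
$$|e_j(t)|\le|K_j(s,Ix[s])|+|\bar u(t)|+E\le CH+E.\tag{4.8}$$
If $s>0$, then (4.1) gives
$$|e_j(t)|\le P(x[s]-\bar x[s])+\rho_j(t)+E,\qquad\rho_j(t)=|K_j(s,I\bar x[s])-K_j(t,\bar x[t])|.\tag{4.9}$$
By Lemma 4.2, $\rho_j\le CH$. Since $e^{-\Lambda t}\le e^{-\Lambda s}$, estimate (4.3) gives $[e]_0\le CH+E+\theta[e]_0$. Hence $|e|\le C(H+E)$, and (4.6) follows.

Now let $a'\in(0,N)$ and $T\le a'/2$. For $t\le a'$ we use the bound just obtained. For $t>a'$ we have $s\ge t/2$, so that $t^\beta e^{-\Lambda t}\le2^\beta s^\beta e^{-\Lambda s}$. By (4.9) and (4.3),
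$$(1-2^\beta\theta)[e]_\beta\le C(a')^\beta(H+E)+N^\beta\Big(E+\sup_{j,\,t>a'}\rho_j(t)\Big).$$
Moreover,
$$\rho_j(t)\le\zeta(T)\|\bar x[s]\|+L\|I\bar x[s]-\bar x[s]\|+L\|\bar x[s]-\bar x[t]\|.$$
For fixed $a'$ and $t>a'$, Lemma 4.2 shows that this is $o(1)H$ as $T\to0$, uniformly. Finally, (4.3) gives $\|x[t]-\bar x[t]\|\le2a^{-\beta}e^{\Lambda N}[e]_\beta$ for $t\ge a$. Choosing first $a'$ and then $T_0$ small proves (4.7). ◁

We can now prove the two nonlinear results.

**Proof of Theorem 3.1:** Assume (i). We first show that the nominal loop satisfies (3.4), with the same $c$ and a larger $M$.

The sup norm of a function is bounded by its largest oscillation on intervals of length $\eta$ plus $\eta^{-1/2}$ times its $L^2$ norm. Apply Lemma 4.2 with initial time $t-1$. For a suitable $\eta$ and all $t\ge t_0+1$,
$$\|x[t]\|\le\tfrac12e^{-c}\|x[t-1]\|+\eta^{-1/2}\|x[t]\|_2.$$
Multiply by $e^{c(t-t_0)}$, use (i), and iterate down to the interval $[t_0,t_0+1]$. This gives (3.4).

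Let $c'\in(\sigma,c)$. Choose $N\ge2$ and $\varepsilon>0$ with
$$Me^{-c(N-1)}+\varepsilon\le e^{-c'N}.\tag{4.10}$$
Take $T\le\min(T_0,\delta/4)$, with $T_0$ from Lemma 4.3 for $a=1$. Let $H_k$ be the quantity $H$ at $t_1=t_0+kN$. Then $H_0=\|x_0\|$, and (3.4), (4.7) and (4.10) give
$$H_{k+1}\le e^{-c'N}H_k+C_aE.\tag{4.11}$$
Together with (4.6), this proves (3.3). Thus (i) implies (ii), including the claim about the rate.

Clearly (ii) implies (iii). If (iii) holds, use (4.7) with $t_1=t_0$ and let the period tend to zero. The nominal solution then inherits the estimate in (iii), which gives (i). ◁

**Proof of Theorem 3.2:** Put $R_1=M\sup_\Omega\|x_0\|$. Let $B$ be a bound for $|K(t,x)|$ on $\|x\|\le R_1$, and set
$$R=R_1+1+\frac{8B}{1-\theta}.$$
In the arguments of $f$ and $K$, truncate each component of $x$ pointwise to $[-R,R]$. Truncate the components of $u$ in $f$ at a level that bounds $|K|$ on $\|x\|\le R$. The modified maps satisfy (A) and (B) globally, with the same $\ell$. They have the same nominal solutions from $\Omega$. It suffices to prove the estimate for the modified system and to show that its sampled-data solutions satisfy $\|x[t]\|\le R$.

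Let $C_1$ and $\Lambda$ be the constants of (4.6) and Lemma 4.1 for the horizon $1$. Choose $a\in(0,1)$ with $e^{\Lambda a}\le2$. Choose $\eta>0$ such that $\Omega$ contains the closed ball of radius $\eta$ and $(C_1+M+1)\eta\le R$. Finally, choose $N\ge2$ and $\varepsilon\le\min(1,1/R_1)$ such that (4.10) holds and its left side is at most $\eta/R_1$. Take $T\le\min(T_0,\delta/4)$ from Lemma 4.3.

For $t_1=t_0$, the middle expression in (4.8) and the residuals $\rho_j$ are at most $2B$. On the horizon $1$ we therefore have $[e]_0\le2B/(1-\theta)$. By (4.3),
$$\|x[t]\|\le R_1+\frac{8B}{1-\theta}\qquad\text{on }[t_0,t_0+a].$$
By (4.7), $\|x[t]\|\le R_1+1$ on $[t_0+a,t_0+N]$, and $H_1\le\eta$.

By induction, (4.11) holds with $E=0$, and $H_k\le\eta$ for $k\ge1$. On each later interval $[t_0+kN,t_0+(k+1)N]$, use (4.6) for the first time unit and (3.4), (4.7) for the rest. This gives $\|x[t]\|\le(C_1+M+1)H_k\le R$. The exponential estimate follows from (4.11) and (4.6). ◁

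For the linear result we need a spectral test.

**Lemma 4.4:** *Let $f$ and $K$ be linear and independent of $t$. Then statement (i) of Theorem 3.1 holds if and only if the complexified nominal loop has no solution $e^{st}\varphi$ with $\varphi\ne0$ and $\operatorname{Re}s\ge-\sigma$.*

**Proof:** Necessity is clear. For sufficiency, let $U(t)$ be the nominal solution operators on the complexification of $X$. They form a locally bounded semigroup. By Lemma 4.2 and the Arzelà–Ascoli theorem, $U(1)$ is compact. If its spectral radius is less than $e^{-\sigma}$, then (i) holds.

Otherwise $U(1)$ has an eigenvalue $\nu$ with $|\nu|\ge e^{-\sigma}$. The eigenspace is finite-dimensional and invariant under every $U(t)$. On it, $U(t)=\nu^{-1}U(t+1)$ is continuous for $t\ge0$, and hence is a matrix exponential. An eigenvector of its generator gives a solution $e^{st}\varphi$ with $e^s=\nu$. ◁

**Proof of Theorem 3.3:** Suppose first that $|d|<1$. Then (A) holds, and so does (B), because under Dirichlet actuation $|\mu|((1-\delta,1])\to|d|$ as $\delta\to0$.

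The function $e^{st}\varphi$ is a nominal solution exactly when the Fourier coefficients of $\varphi$ satisfy $(s+\lambda_k)\varphi_k=g_kK(\varphi)$. Let $\psi$ and $\omega$ be as in (A.2) in the Appendix. These equations say that $\varphi-K(\varphi)\psi$ lies in the domain of $A$ and is mapped by $A+\omega$ to $(\omega-s)\varphi$. This is (3.6). Thus, for $|d|<1$, the equivalence and statement (ii) of Theorem 3.1 follow from Lemma 4.4 and Theorem 3.1.

Next we show that (i) forces $|d|<1$. Suppose that (i) holds with Dirichlet actuation and $|d|\ge1$. Let $X_0$ consist of the $H^1$ functions, required to vanish at $0$ if $b_2=0$, and take $x_0\in X_0$. By Corollary 2.2, the held values obey
$$u_i=d\,u_{i-1}+y(\tau_i),\qquad u_{-1}=x_0(1),\qquad y(t)=\int_{[0,1)}x(t,z)d\mu(z).\tag{4.12}$$
By (i), the states and the inputs are bounded uniformly over all schedules of diameter $T$. For each $z<1$, the function $(S(t)x_0)(z)$ is continuous for $t\ge0$ by Theorem 2.1(b), and $\Gamma(\cdot,z)$ is locally integrable. Continuity of translations in $L^1$ and dominated convergence therefore give a modulus of continuity for $y$ on $[0,N]$ that does not depend on the schedule.

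*Case $d=-1$.* Choose $x_0$ with $u_0\neq0$. Take $\tau_{2i}=iT$ and $\tau_{2i-1}=iT-\varepsilon$. Then
$$u_{2i}=u_{2i-2}+y(iT)-y(iT-\varepsilon).$$
For each fixed $i$, we get $u_{2i}\to u_0$ as $\varepsilon\to0$. But $|u_{2i}|\le\|x[\tau_{2i+1}]\|\le Ge^{-ciT}\|x_0\|$, which is a contradiction for large $i$.

*Case $|d|>1$ or $d=1$.* Take periodic schedules with period tending to zero. For each $i$, the value $u_i$ tends to $w_i$, where $w_i=dw_{i-1}+y(0)$ and $w_{-1}=x_0(1)$. The sequence $w_i$ must therefore be bounded. If $|d|>1$, this fails for any $x_0$ with $x_0(1)=1$ and $|y(0)|<|d|-1$, and a profile supported close to $z=1$ has these properties. If $d=1$, boundedness forces $\int_{[0,1)}x_0\,d\mu=0$ for all $x_0\in X_0$. Since $x[\tau_i]\in X_0$, equation (4.12) then gives $u_i=x_0(1)$ for all $i$, contradicting (i).

It remains to prove (3.7). Let $T\le1$ and $x_0\in L^2$, with $x$ again defined by (2.3). On $[0,2]$, Theorem 2.1(c) gives
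$$\|x[t]\|_2\le C\|x_0\|_2+C\int_0^t(t-s)^{-3/4}|u(s)|ds,\qquad |u(s)|\le C\sup_{s'\le s}\|x[s']\|_2.$$
Taking suprema with the weight $e^{-\Lambda t}$, for large $\Lambda$, we obtain $\|x[t]\|_2+|u(t)|\le C\|x_0\|_2$ on $[0,2]$. Theorem 2.1(a),(d) then gives $\|x[t]\|\le Ct^{-1/4}\|x_0\|_2$ there. Now apply (i) starting from a sampling time in $[1,2]$. ◁

## 5. Illustrative Example

Consider, for $q\ge0$, the plant
$$\frac{\partial x}{\partial t}=\frac{\partial^2x}{\partial z^2}+qx,\qquad\frac{\partial x}{\partial z}(t,0)=0,\qquad\frac{\partial x}{\partial z}(t,1)=u(t).\tag{5.1}$$
Let $c>0$, and let $\mathrm I_1$ be the modified Bessel function of order one. The backstepping kernel [8] is
$$k(z,y)=-(q+c)z\,\frac{\mathrm I_1\big(\sqrt{(q+c)(z^2-y^2)}\big)}{\sqrt{(q+c)(z^2-y^2)}}.$$
With $k_0=-(q+c)/2$ and $\kappa(y)=\frac{\partial k}{\partial z}(1,y)$, the feedback is
$$K(x)=k_0x(1)+\int_0^1\kappa(y)x(y)dy.\tag{5.2}$$

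The invertible transformation $w=\varphi-\int_0^zk(z,y)\varphi(y)dy$ maps (3.6) to $w''=(s+c)w$, $w'(0)=w'(1)=0$. Hence all closed-loop eigenvalues are real and at most $-c$. By Theorem 3.3, sufficiently fast sampling of (5.2) gives sup-norm decay at any prescribed rate below $c$. This is the case left open in [6].

Suppose now that only $x(t,0)$ is measured. We use the dual backstepping observer, in the manner of [16]:
$$\frac{\partial\hat x}{\partial t}=\frac{\partial^2\hat x}{\partial z^2}+q\hat x+\kappa(1-z)u_3(t),\qquad\frac{\partial\hat x}{\partial z}(t,0)=-k_0u_3(t),\qquad\frac{\partial\hat x}{\partial z}(t,1)=u(t).$$
The nominal laws are $u=K(\hat x[t])$ and $u_3=\hat x(t,0)-x(t,0)$. This loop has the form (2.1), (2.2) with $n=2$, $m=3$, $u_1=u_2=u$ and
$$f_1=0,\qquad f_2=u_3\big(k_0\delta_0+\kappa(1-\cdot)\big),$$
where $\delta_0$ is the unit mass at $z=0$. Assumption (A) holds, and $J=\emptyset$.

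Consider a non-zero nominal solution $e^{st}(\varphi,\hat\varphi)$. If $\hat\varphi=\varphi$, then $\varphi$ solves (3.6). Otherwise $\chi=\hat\varphi-\varphi$ satisfies
$$\int_0^1\big(\chi'h'+(s-q)\chi h\big)dz=\chi(0)\Big(k_0h(0)+\int_0^1\kappa(1-z)h(z)dz\Big)\qquad\text{for all }h\in H^1.$$
After the reflection $z\mapsto1-z$, this is the transpose of the weak form of (3.6). By the Fredholm alternative, $s\le-c$ in this case too.

Lemma 4.4 and Theorem 3.1 now give (3.3) for the pair $(x,\hat x)$, with any rate in $(0,c)$ and a corresponding $T>0$. The control and the output injection may be sampled on different irregular schedules, with small delays. Thus Neumann actuation and anti-collocated sensing, the two obstacles named in [15], can be handled together.

## 6. Concluding Remarks

Under assumptions (A) and (B), exponential stability of a 1-D parabolic feedback loop is equivalent to uniform exponential stability, in the sup norm, of its fast sampled-data implementations. For scalar linear plants with feedback continuous in the sup norm, the only obstruction to emulating a stabilizing law is a mass of modulus at least one at a Dirichlet-actuated end.

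Laws that use point values of the spatial derivative are not continuous in the sup norm and are not covered. Extending the characterization to such laws, and to several space dimensions, remains to be done.

## Appendix

**Proof of Theorem 2.1:** We fix a component and drop its index. Let $\tilde A$, with semigroup $\tilde S$, be obtained from $A$ by replacing each Dirichlet condition with a Neumann condition. The two operators are associated with the same bilinear form, on $V$ and on $H^1$ respectively. Choose $\omega>0$ so that the form of $\tilde A+\omega$ is coercive on $H^1$.

*(a)* The graph norms of $(A+\omega)^{1/2}$ and $A+\omega$ are equivalent to the $H^1$ and $H^2$ norms. The spectral theorem bounds the $L^2$ operator norm of $(A+\omega)^\alpha S(t)$ by $Ct^{-\alpha}$. Combined with Agmon's inequality $\|h\|^2\le C\|h\|_2\|h\|_{H^1}$, this gives all the estimates in (a) except the first.

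For the first, we use the standard domination argument (see [13, Chapter 2]). Let $h\ge0$, $\lambda\ge\omega$, $v=(A+\lambda)^{-1}h$ and $\tilde v=(\tilde A+\lambda)^{-1}h$. Testing the equations with the negative parts of $v$ and $\tilde v$ gives $v,\tilde v\ge0$. Then $(v-\tilde v)^+\in V$, and testing with it gives $v\le\tilde v$. By the exponential formula,
$$0\le S(t)h\le\tilde S(t)h\qquad\text{for }h\ge0.\tag{A.1}$$
The semigroup $\tilde S$ is strongly continuous on $H^1$. Hence $|S(t)x|\le\|x\|\,\tilde S(t)1\le C\|x\|$.

*(b)* If $h\in V$, then $S(t)h\to h$ in $H^1$. Otherwise, for any $a\in(0,1)$, write $h=h_1+h(1)h_2$, where $h_2(z)=(z-1+a)^+/a$ and $h_1\in V$. By (A.1), $0\le S(t)h_2\le\tilde S(t)h_2$. The right side tends to zero uniformly on $[0,1-a]$.

*(c)* Put $\mathcal Bh=p(1)\big(a_2h(1)-a_1h'(1)\big)/(a_1^2+a_2^2)$. Then
$$\int_0^1r(z)\Gamma(t,z)h(z)dz=\mathcal BS(t)h.$$
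Since $|\mathcal Bv|^2\le C\|v\|_{H^1}\|v\|_{H^2}$, we obtain $\|\Gamma[t]\|_2\le Ct^{-3/4}$. The identity $\Gamma[t]=S(t/2)\Gamma[t/2]$ and (a) give $\|\Gamma[t]\|\le C/t$.

For $h\ge0$, the function $v=S(t)h$ is non-negative and satisfies the homogeneous boundary conditions. If $a_2\ne0$, then $\mathcal Bv=p(1)v(1)/a_2$. If $a_2=0$, then $v(1)=0$ and $\mathcal Bv=-p(1)v'(1)\ge0$. Thus $\Gamma$ has a constant sign, and $\Gamma\ge0$ in the Dirichlet case.

*(d)* Let $\psi\in H^2$ solve $(\mathcal A+\omega)\psi=0$, with the homogeneous condition at $0$ and $a_1\psi(1)+a_2\psi'(1)=1$. It exists because $-\omega$ is not an eigenvalue of $A$. Green's formula gives
$$(\lambda_k+\omega)\int_0^1r\psi\phi_k\,dz=g_k,\qquad\text{so that}\qquad\Gamma[t]=(A+\omega)S(t)\psi.\tag{A.2}$$
Integrate over $[\varepsilon,t]$ and let $\varepsilon\to0$, using (b). For $z<1$ we obtain
$$\Psi[t]=\psi-S(t)\psi+\omega\int_0^tS(s)\psi\,ds.$$
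By (a), the right side belongs to $H^1$ and is bounded in the sup norm.

If $a_2\ne0$, then $\psi\in V$, so $\|\Psi[t]\|\to0$. If $a_2=0$, then $\Psi(t,1)=\psi(1)=1$, and (b) gives $\Psi[t]\to0$ uniformly on compact subsets of $[0,1)$. In this case (A.2) and (b) also give $\int_0^\infty e^{-\omega s}\Gamma(s,z)ds=\psi(z)$ for $z<1$. Hence $0\le\Psi(t,z)\le e^{\omega t}\psi(z)$. As $\psi$ is continuous and $\psi(1)=1$, it follows that $\limsup_{t\to0}\|\Psi[t]\|\le1$. ◁

**Proof of Corollary 2.2:** Let $t_0=0$ and write
$$(\Gamma*u)[t]=\Psi[t]u(t^-)+\int_0^t\Gamma[s]\big(u(t-s)-u(t^-)\big)ds.$$
By Theorem 2.1(c),(d), the part of the integral over $(0,h)$ tends to zero as $h\to0$, uniformly in $z$. The remaining part is continuous on $[0,1]$, and its components with $j\in J$ vanish at $z=1$. Thus $(\Gamma*u)[t]$ extends to an element of $X$ with the stated boundary values, and $\|(\Gamma*u)[t]\|\le C\sup|u|$.

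Suppose that $u$ is continuous at $t$, and extend $u$ by zero to negative times. For small fixed $a>0$,
$$\|(\Gamma*u)[t+h]-(\Gamma*u)[t]\|\le C\sup_{t-a\le s\le t}|u(s+h)-u(s)|+\frac Ca\int_{-\infty}^t|u(s+h)-u(s)|ds.$$
Both terms tend to zero with $h$.

By Theorem 2.1(a), the last term of (2.3) is continuous in $X$, and its components with $j\in J$ vanish at $z=1$. As a function of $x$, it is a contraction for the norm $\sup_te^{-\Lambda t}\|x[t]\|$ on $[0,N]$ once $CL\int_0^Ns^{-3/4}e^{-\Lambda s}ds<1$. The contraction mapping theorem gives existence, uniqueness and the bound for $u=0$. ◁
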